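\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{url}

\let\set\mathbb
\def\O{\operatorname{O}}
\def\eatspace#1{#1}
\def\step#1#2{\par\kern1pt\dimen44=#2em\advance\dimen44 1.67em\hangindent\dimen44\hangafter=1\noindent\rlap{\small#1}\kern\dimen44\relax\eatspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Fast ways to multiply matrices when terms must cancel in pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In SAT-based searches for matrix multiplication schemes, it has been useful to require that
  every wanted term is produced once and every unwanted term either twice or not at all.
  The usual recursion destroys this property, so it is not clear whether it permits a subcubic
  number of multiplications. We show that $\O(n^{2.77})$ multiplications suffice for
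  $n\times n$-matrices. Moreover, the zero entries of the matrix multiplication tensor can be
  partitioned into $\O(n^{2.802})$ combinatorial boxes. This gives a scheme with asymptotically
  fewer multiplications than Strassen's which uses no constants and only one subtraction per
  entry of the result. Finally, if each linear form may involve at most $w$ variables, where
  $1\leq w\leq n^{0.198}$, then the optimal number of multiplications is $\Theta(n^3/w)$, whether
  or not terms are required to cancel in pairs. All our schemes work over every coefficient ring.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Fast matrix multiplication relies on cancellation. A bilinear scheme which multiplies two
$n\times n$-matrices with fewer than $n^3$ multiplications necessarily produces terms that do not
belong to the result, and it has to get rid of them again. In the scheme of \cite{strassen69}
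for $n=2$, this happens in the simplest possible way: every unwanted term that appears at all
appears exactly twice, with opposite signs. After $k$ levels of recursion, however, some
terms appear $2^k$ times. The asymptotically faster methods, including the recently announced bound
$\omega\leq9/4$ for the exponent over the complex numbers \citep{openai26}, place no limit on
the number of appearances either.

For small matrices, cancellation in pairs has served as a search heuristic.
\cite{hks21,hks19} used a SAT solver to find more than $13\,000$ inequivalent schemes for $n=3$
with 23 multiplications, a number which according to a recent preprint is optimal
over~$\set Z_2$ \citep{tomar26}. One of the constraints they imposed is called
\emph{zero-or-two}. Where correctness over $\set Z_2$ asks for an even number of appearances of
an unwanted term, the constraint allows only zero or two. In some of their searches they also let each
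wanted term appear only once. We ask what these restrictions cost when $n$ grows. Can matrix
multiplication be fast if all terms must cancel in pairs?

We are not aware of earlier work on this question. The aggregation identity of \cite{pan72} for two
independent products (see also \citealp[Sect.~5]{pan14}) does cancel in pairs, but it saves only a
factor of about two, and it leads to a subcubic algorithm only through recursion.
The answer is nevertheless positive. We construct zero-or-two schemes with $7^k$
multiplications for $n=2^k$ (Theorem~\ref{thm:strassen}) and with $\O(n^{2.77})$ multiplications
for general~$n$ (Theorem~\ref{thm:main}).

Strassen's exponent $\log_27=2.807\ldots$ can even be beaten under a much more severe restriction.
Let $M_0$ be the sum of all entries of $A$ times the sum of all entries of~$B$. We show
(Theorem~\ref{thm:boxes}) that there are $r=\O(n^{2.802})$ further products $M_1,\dots,M_r$, each
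a sum of distinct entries of $A$ times a sum of distinct entries of~$B$, and sets
$I_{i,k}\subseteq\{1,\dots,r\}$ such that
\begin{equation}\label{eq:onesub}
  (AB)_{i,k}=M_0-\sum_{\iota\in I_{i,k}}M_\iota\qquad\text{for all $i,k$.}
\end{equation}
The statement is purely combinatorial: the zero entries of the matrix multiplication tensor can be
partitioned into $\O(n^{2.802})$ boxes, although its nonzero entries require $n^3$ boxes.
With real coefficients and no bound on their size, it is well known that subtractions can be postponed to the end of a
computation \citep{valiant80}, and \cite{hrubes20} shows that an easy polynomial
can be computed monotonically after scaling it by a sufficiently small $\varepsilon$ and adding a
fixed dense polynomial. In~\eqref{eq:onesub} there is no room for such a scaling.

In one range of parameters, we can determine the cost of the restriction up to a constant factor.
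If each linear form of a scheme involves at most $w$ variables, then at least $n^3/w$ multiplications
are needed. For $1\leq w\leq n^{0.198}$, we find zero-or-two schemes of this kind with
$\O(n^3/w)$ multiplications (Theorem~\ref{thm:width}). For comparison, stopping Strassen's
recursion when the forms reach $w$ variables saves only a factor of about~$w^{0.193}$.

After fixing the terminology (Sect.~\ref{sec:brent}), we repair Strassen's recursion
(Sect.~\ref{sec:twist}). The other results rest on a construction without recursion.
We cut one matrix product into batches of independent products (Sect.~\ref{sec:split}), aggregate each
batch in the spirit of Pan (Sect.~\ref{sec:aggregate}), and show that for random choices the
unwanted terms fall into few boxes (Sect.~\ref{sec:count}). In the end, we feed the
construction with its own output (Sect.~\ref{sec:boot}). Throughout, we count only the
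multiplications of a bilinear scheme.

\section{Zero-or-Two Schemes}\label{sec:brent}

We identify the product of two $n\times n$-matrices with the trilinear form
\[
  T_n=\sum_{i,j,k}a_{i,j}b_{j,k}c_{k,i},
\]
where $i,j,k$ run through a set of size~$n$. The coefficient of $c_{k,i}$ is $(AB)_{i,k}$.
More generally, let $T$ be any trilinear form with coefficients in $\{0,1\}$ in three given sets of
variables. A \emph{term} is a product $abc$ of one variable from each set. It is \emph{wanted} if its
coefficient in $T$ is~$1$ and \emph{unwanted} otherwise.

A \emph{scheme} for $T$ with $r$ multiplications is an identity $T=\sum_{\iota=1}^rA_\iota B_\iota C_\iota$ in
which $A_\iota,B_\iota,C_\iota$ are linear forms in the first, second, and third set of variables,
respectively. Its \emph{width} is the largest number of variables appearing in one of these forms.
Comparing coefficients gives one equation for each term; for $T=T_n$, these are the Brent
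equations \citep{brent70}. The \emph{multiplicity} of a term is the number of summands $A_\iota B_\iota C_\iota$ in
which it has a nonzero coefficient, i.e., the number of nonzero summands in its Brent equation.

We speak of a \emph{zero-or-two scheme} if the identity holds over~$\set Z$, all coefficients of the linear
forms are in $\{-1,0,1\}$, every wanted term has multiplicity~1, and every unwanted term has
multiplicity 0 or~2. Such a scheme is valid over every ring, and reducing it modulo~2 does not change the
multiplicities. We write $\zeta(T)$ for the smallest number of summands in a zero-or-two scheme for~$T$.

A \emph{box} is a set of terms of the form $\mathcal A\times\mathcal B\times\mathcal C$, where
$\mathcal A,\mathcal B,\mathcal C$ are subsets of the three sets of variables. We identify a set of terms with
the sum of its elements, so that a box is a product of three linear forms. Let $\chi(T)$ be the smallest
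number of boxes into which the unwanted terms can be partitioned. Subtracting these boxes from the box of
all terms gives a zero-or-two scheme, so $\zeta(T)\leq\chi(T)+1$. For $T=T_n$, this scheme has the
shape~\eqref{eq:onesub}. We abbreviate $\zeta(n)=\zeta(T_n)$ and $\chi(n)=\chi(T_n)$.
The classical algorithm shows $\zeta(n)\leq n^3$, and comparing the three pairs of indices of a term one after the other
shows $\chi(n)\leq n+n^2+n^3$.

We will use the following three observations.
\begin{itemize}
\item[(a)] Deleting variables, i.e., setting them to zero, does not change the multiplicities of the remaining
  terms, does not increase the width, and turns boxes into (possibly empty) boxes. In particular,
  $\zeta(n)$ and $\chi(n)$ are nondecreasing.
\item[(b)] If every variable is replaced by a sum of new variables, with disjoint sets of new variables for distinct old
  ones, then a zero-or-two scheme remains a zero-or-two scheme. Indeed, each new term comes from a unique old term
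  and inherits its coefficient in every summand.
\item[(c)] For a box~$F$, let $T|_F$ be the form obtained by deleting all variables not used by~$F$. If the boxes
  $F_1,\dots,F_e$ are disjoint and cover the wanted terms, then the union of zero-or-two schemes for
  $T|_{F_1},\dots,T|_{F_e}$ is a zero-or-two scheme for~$T$, because no term appears in two of them.
  If the boxes cover all terms, we also have $\chi(T)\leq\chi(T|_{F_1})+\cdots+\chi(T|_{F_e})$.
\end{itemize}

\section{Twisting Strassen's Recursion}\label{sec:twist}

Multiplicities grow in Strassen's recursion because two block products which share an unwanted term are refined by
the same scheme. We therefore refine them by different versions of it. Mixing permuted versions of a scheme is
a known way of improving numerical accuracy \citep{dalberto14,ballard16}. What we need is a rule
for the mixing which keeps all multiplicities at most two at every depth.

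Take the indices from~$\set Z_2$. A vector $v\in\set Z_2^3$ acts on the variables by
\[
  a_{i,j}\mapsto a_{i+v_1,j+v_2},\qquad b_{j,k}\mapsto b_{j+v_2,k+v_3},\qquad c_{k,i}\mapsto c_{k+v_3,i+v_1}.
\]
This action preserves~$T_2$, it is free on the terms, and it preserves the \emph{defect}
$(i+i',j+j',k+k')$ of a term $a_{i,j}b_{j',k}c_{k',i'}$. Let $G=\set Z_2^3/\{000,111\}$.
Strassen's scheme consists of the following summands. For each of them we list the index triples $ijk$ of its wanted terms,
and we call the class of these triples in $G$ the \emph{label} of the summand.
\[
\begin{array}{l|c|c}
  \text{summand}&\text{wanted terms}&\text{label}\\\hline
  Q_1=(a_{0,0}+a_{1,1})(b_{0,0}+b_{1,1})(c_{0,0}+c_{1,1})&000,\ 111&[000]\\
  Q_2=(a_{1,0}+a_{1,1})\,b_{0,0}\,(c_{0,1}-c_{1,1})&100&[100]\\
  Q_3=a_{0,0}\,(b_{0,1}-b_{1,1})(c_{1,0}+c_{1,1})&001&[001]\\
  Q_4=a_{1,1}\,(b_{1,0}-b_{0,0})(c_{0,1}+c_{0,0})&110&[001]\\
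  Q_5=(a_{0,1}+a_{0,0})\,b_{1,1}\,(c_{1,0}-c_{0,0})&011&[100]\\
  Q_6=(a_{1,0}-a_{0,0})(b_{0,0}+b_{0,1})\,c_{1,1}&101&[010]\\
  Q_7=(a_{0,1}-a_{1,1})(b_{1,1}+b_{1,0})\,c_{0,0}&010&[010]
\end{array}
\]
The vector $111$ fixes $Q_1$ and exchanges any two summands with the same label. Two such summands have no term in
common. The unwanted terms that appear are the following six and their images under~$111$.
\[
\begin{array}{c|c|c}
  \text{term}&\text{defect}&\text{appears in}\\\hline
  a_{1,0}b_{0,0}c_{1,1}&001&Q_2,Q_6\\
  a_{1,1}b_{0,0}c_{0,1}&010&Q_2,Q_4\\
  a_{0,0}b_{0,1}c_{1,1}&100&Q_3,Q_6
\end{array}
\qquad
\begin{array}{c|c|c}
  \text{term}&\text{defect}&\text{appears in}\\\hline
  a_{1,1}b_{0,0}c_{1,1}&011&Q_1,Q_2\\
  a_{0,0}b_{0,0}c_{1,1}&101&Q_1,Q_6\\
  a_{0,0}b_{1,1}c_{1,1}&110&Q_1,Q_3
\end{array}
\]
For $g\in G$, let $S_g$ be the image of the scheme under a representative of~$g$, where every summand keeps its
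original label. These four labelled zero-or-two schemes have two further properties.
\begin{itemize}
\item[(i)] An unwanted term appears in at most one~$S_g$. For suppose that $v(\nu)=v'(\nu')$ for unwanted terms $\nu,\nu'$
  appearing in the original scheme. Then $\nu$ and $\nu'$ have the same defect, so they are equal or exchanged
  by~$111$. As the action is free, $v$ and $v'$ agree in~$G$.
\item[(ii)] The wanted term with indices $ijk$ appears in $S_g$ in a summand with the label $[ijk]-g$.
\end{itemize}

Now use the label of a block product to select the scheme by which it is refined. As usual, $\otimes$
denotes the Kronecker product, so that $T_n\otimes T_2=T_{2n}$.

\medskip
\par\noindent
\emph{Input:} A zero-or-two scheme $S$ for $T_n$ whose summands carry labels from~$G$, such that
summands with a common term have different labels.\\
\emph{Output:} A scheme for $T_{2n}$ with the same properties and seven times as many summands.

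\step10 for every summand $P$ of $S$, do:
\step21 let $g$ be the label of $P$.
\step31 for every summand $Q$ of $S_g$, output $P\otimes Q$ and give it the label of~$Q$.

\medskip
The output sums to $T_n\otimes T_2$, and its coefficients are in $\{-1,0,1\}$.
Consider a term $\mu\otimes\nu$. It is wanted if and only if both $\mu$ and
$\nu$ are. The term $\mu$ appears in at most two summands of~$S$, and these have different labels.
If $\nu$ is unwanted, then by~(i) at most one of them is refined by a scheme in which $\nu$ appears.
Hence $\mu\otimes\nu$ appears either not at all or in two summands with different labels.
If $\nu$ is wanted, then $\mu\otimes\nu$ has the same multiplicity as~$\mu$, and by~(ii) the summands containing
it have different labels. So the procedure is correct. Starting from the single summand of $T_1$, we obtain
the following result.

\begin{theorem}\label{thm:strassen}
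  $\zeta(2^k)\leq7^k$ for all $k\geq0$.
\end{theorem}

\section{Separating Independent Products}\label{sec:split}

For going beyond Strassen's exponent, it is convenient to handle many independent matrix products at once. Let
\[
  D_{t,q}=\sum_s\sum_{i,j,k}a^s_{i,j}b^s_{j,k}c^s_{k,i},
\]
where the superscript $s$ takes $t$ values and each of $i,j,k$ takes $q$ values.
Extracting such direct sums from a larger product is a standard technique \citep{strassen87}.
Since we have to account for every unwanted term, we need a version in which copies of $D_{t,q}$ tile the set of
all terms exactly. The linear substitution used for this is the one by which three parties turn pairwise keys into
a common key \citep[cf.][]{nitinawarat10}.

\begin{lemma}\label{lem:split}
  Let $m,q\geq1$ and $t=m^3$. The set of all terms of $T_{m^2q}$, wanted or not, can be partitioned into $t$ boxes such that
  the restriction of $T_{m^2q}$ to each of them is $D_{t,q}$, up to the names of the variables.
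\end{lemma}
\begin{proof}
  First let $q=1$ and take the matrix indices from $\set Z_m^2$. For $g\in\set Z_m^3$, consider the box
  \[
    \{a_{i,j}:i_1+j_2=g_1\}\times\{b_{j,k}:j_1+k_2=g_2\}\times\{c_{k,i}:k_1+i_2=g_3\}.
  \]
  These $t$ boxes partition the set of all terms. Fix~$g$, and for $s\in\set Z_m^3$ put
  \[
    i(s)=(s_1,g_3-s_3),\qquad j(s)=(s_2,g_1-s_1),\qquad k(s)=(s_3,g_2-s_2).
  \]
  As $s$ varies, $a^s=a_{i(s),j(s)}$, $b^s=b_{j(s),k(s)}$, and $c^s=c_{k(s),i(s)}$ run exactly once through the three
  sides of the box. The term $a^sb^{s'}c^{s''}$ is wanted if and only if $j(s)=j(s')$, $k(s')=k(s'')$, and
  $i(s'')=i(s)$. These conditions say that $s,s'$ agree in coordinates 1 and~2, that $s',s''$ agree in coordinates 2
  and~3, and that $s'',s$ agree in coordinates 3 and~1. Together they are equivalent to $s=s'=s''$.
  For general~$q$, replace every variable by a $q\times q$ block of variables.
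\end{proof}

\section{Aggregating the Products}\label{sec:aggregate}

We now let each multiplication produce one wanted term from each of the $t$ products in $D_{t,q}$.
This is the trilinear aggregation of \cite{pan72}. The products will read their indices $i,j,k$ from one
bit string, each according to its own division of the positions into three parts. Such divisions are familiar from the
laser method \citep{strassen87} and from the puzzles of \cite{cksu05}. The closest setting we know
is that of \cite{solomonik26}, who aggregate simultaneous matrix products indexed by tripartitions
and classify the positions by the number of factors that depend on them, as we do below.
For our purpose it is essential to use only divisions in which each position is always seen by one fixed factor.
This makes the aggregates disjoint.

Let $d\geq1$ and $q=4^d$, and take the indices $i,j,k$ from $\{0,1\}^{2d}$. For each superscript~$s$, choose three
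subsets $U_s,V_s,W_s$ of $\{1,\dots,2d\}$, each of size~$d$. We write $\bar U$ for the complement of~$U$, and $x|_U$ for
the string formed by the bits of $x$ at the positions in~$U$. For a triple $p=(x,y,z)$ of strings of length~$2d$, set
\[
  i=(z|_{W_s},\,x|_{\bar U_s}),\qquad j=(x|_{U_s},\,y|_{\bar V_s}),\qquad k=(y|_{V_s},\,z|_{\bar W_s}),
\]
and let $a^s(p)=a^s_{i,j}$, $b^s(p)=b^s_{j,k}$, $c^s(p)=c^s_{k,i}$. For each~$s$, the map $p\mapsto(i,j,k)$ only
rearranges $6d$ bits and is therefore a bijection. Hence every variable arises in this way, and the wanted terms of
$D_{t,q}$ are exactly the terms $a^s(p)b^s(p)c^s(p)$. Each variable records two thirds of the bits of~$p$:
\begin{equation}\label{eq:sees}
\begin{aligned}
  a^s(p)&\quad\text{determines and is determined by}\quad s,\ x,\ y|_{\bar V_s},\ z|_{W_s},\\
  b^s(p)&\quad\text{determines and is determined by}\quad s,\ y,\ z|_{\bar W_s},\ x|_{U_s},\\
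  c^s(p)&\quad\text{determines and is determined by}\quad s,\ z,\ x|_{\bar U_s},\ y|_{V_s}.
\end{aligned}
\end{equation}
In particular, every term has a well-defined \emph{address} $(x,y,z)$, where $x$ is read off from its first factor,
$y$ from the second, and $z$ from the third. The terms with address $p$ form a box~$F_p$. This box contains the
\emph{aggregate}
\[
  P_p=\Bigl(\sum_sa^s(p)\Bigr)\Bigl(\sum_sb^s(p)\Bigr)\Bigl(\sum_sc^s(p)\Bigr).
\]
Thus the $q^3$ aggregates are disjoint, and together they contain all wanted terms.

The unwanted terms outside the aggregates are easy to handle. If
$F_p=\mathcal A\times\mathcal B\times\mathcal C$ and $P_p=\mathcal A'\times\mathcal B'\times\mathcal C'$, then
$F_p\setminus P_p$ is the disjoint union of the three boxes
\begin{equation}\label{eq:three}
  (\mathcal A\setminus\mathcal A')\times\mathcal B\times\mathcal C,\qquad
  \mathcal A'\times(\mathcal B\setminus\mathcal B')\times\mathcal C,\qquad
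  \mathcal A'\times\mathcal B'\times(\mathcal C\setminus\mathcal C').
\end{equation}
We sort the unwanted terms inside the aggregates by their superscripts. Call a triple $\sigma=(s,s',s'')$ \emph{mixed} if its
entries are not all equal. Then
\begin{equation}\label{eq:agg}
  D_{t,q}=\sum_pP_p-\sum_{\sigma\text{ mixed}}E_\sigma,
  \qquad\text{where}\quad E_\sigma=\sum_pa^s(p)\,b^{s'}(p)\,c^{s''}(p).
\end{equation}
Each $E_\sigma$ consists of $q^3$ distinct terms, just like a matrix product. But when the superscripts differ, some bits of $p$ tend to be
seen by one factor only, and the summation over these bits costs no multiplications. The numbers of such bits are
\[
  u_a=|U_{s''}\setminus U_{s'}|,\qquad u_b=|V_s\setminus V_{s''}|,\qquad u_c=|W_{s'}\setminus W_s|.
\]
They depend on~$\sigma$, although the notation does not show it.

\begin{lemma}\label{lem:shape}
  We can write
  \[
    E_\sigma=\sum_h\sum_{i,j,k}A^h_{i,j}B^h_{j,k}C^h_{k,i},
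  \]
  where $h$ takes $2^{u_a+u_b+u_c}$ values, and $i,j,k$ take $q/2^{u_c+u_a}$, $q/2^{u_a+u_b}$, $q/2^{u_b+u_c}$ values,
  respectively. Here the $A^h_{i,j}$ are sums of $2^{u_a}$ variables $a^s$, the $B^h_{j,k}$ are sums of $2^{u_b}$ variables
  $b^{s'}$, the $C^h_{k,i}$ are sums of $2^{u_c}$ variables $c^{s''}$, and no two of these sums share a variable.
  In particular, $E_\sigma$ is the disjoint union of $q^32^{-u_a-u_b-u_c}$ boxes of size $2^{u_a}\times2^{u_b}\times2^{u_c}$.
\end{lemma}
\begin{proof}
  By~\eqref{eq:sees}, a position of $x$ is always seen by the factor~$a$. It is seen by $b$ if it lies in $U_{s'}$, and
  by $c$ if it does not lie in~$U_{s''}$. Both sets have size~$d$. Hence $u_a$ positions of $x$ are seen only by~$a$,
  $u_a$ by all three factors, $d-u_a$ by exactly $a$ and~$b$, and $d-u_a$ by exactly $c$ and~$a$.
  The counts for $y$ and $z$ follow by cyclic symmetry:
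  \[
  \begin{array}{c|ccc|ccc|c}
    \text{seen by exactly}&a&b&c&c,a&a,b&b,c&a,b,c\\\hline
    x&u_a&0&0&d-u_a&d-u_a&0&u_a\\
    y&0&u_b&0&0&d-u_b&d-u_b&u_b\\
    z&0&0&u_c&d-u_c&0&d-u_c&u_c
  \end{array}
  \]
  Let $i,j,k,h$ denote the bits of $p$ counted in the last four columns, in this order. The variable $a^s(p)$ is an injective function
  of $h,i,j$ and the $u_a$ bits seen only by~$a$. Define $A^h_{i,j}$ by summing it over the latter bits, and
  define $B^h_{j,k}$ and $C^h_{k,i}$ likewise. The claim follows from the distributive law.
\end{proof}

\section{Counting the Boxes}\label{sec:count}

The previous two sections combine to the following procedure.

\medskip
\par\noindent
\emph{Input:} Integers $m,d\geq1$, and $d$-element subsets $U_s,V_s,W_s$ of $\{1,\dots,2d\}$ for $s\in\set Z_m^3$.\\
\emph{Output:} A partition of the unwanted terms of $T_{m^2q}$ into boxes, where $q=4^d$.

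\step10 for each of the $t=m^3$ copies of $D_{t,q}$ provided by Lemma~\ref{lem:split}, do:
\step21 for every address $p$, output the three boxes~\eqref{eq:three}.
\step31 for every mixed triple $\sigma$, output the boxes of $E_\sigma$ provided by Lemma~\ref{lem:shape}.

\medskip
The output is correct for any choice of the subsets. To make it short, we choose all $3t$ subsets
independently and uniformly at random. Let $u$ denote the random variable $|U\setminus U'|$ for two
independent uniform $d$-element subsets $U,U'$ of $\{1,\dots,2d\}$, and define
\[
  \kappa(\theta)=1-\log_2(1+2^{-\theta/2}),\qquad\kappa=\kappa(1)=0.22844\ldots
\]

\begin{lemma}\label{lem:random}
  \begin{enumerate}
  \item For every $\theta\geq0$, the expected value of $2^{-\theta u}$ is at most $(2d+1)q^{-\kappa(\theta)}$.
  \item Let $f_a,f_b,f_c$ be nonnegative functions on $\{0,\dots,d\}$ which map $0$ to~$1$, and let $e_a,e_b,e_c$ be the
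    expected values of $f_a(u),f_b(u),f_c(u)$. Then the expected value of
    $\sum_{\sigma\text{ mixed}}f_a(u_a)f_b(u_b)f_c(u_c)$ is at most
    \[
      t^3e_ae_be_c+t^2(e_ae_b+e_be_c+e_ce_a).
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  1.\ For fixed $U$, there are $\binom dl^2$ sets $U'$ with $|U\setminus U'|=l$. With $\lambda=2^{-\theta/2}$, the expected
  value is therefore
  \[
    \binom{2d}d^{-1}\sum_{l=0}^d\binom dl^2\lambda^{2l}
    \leq\frac{2d+1}{4^d}\biggl(\sum_{l=0}^d\binom dl\lambda^l\biggr)^2
    =(2d+1)\Bigl(\frac{1+\lambda}2\Bigr)^{2d}=(2d+1)q^{-\kappa(\theta)}.
  \]
  2.\ For fixed $\sigma$, the numbers $u_a,u_b,u_c$ are independent, because they depend on the $U$'s, the $V$'s, and the
  $W$'s, respectively. Each of them is zero if the two superscripts in its definition are equal, and is distributed like $u$ otherwise.
  There are at most $t^3$ triples with distinct entries, and each contributes $e_ae_be_c$. There are at most $t^2$ triples
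  with $s=s'\neq s''$, and each contributes $e_ae_b$. The two remaining cases are symmetric to this one.
\end{proof}

It remains to choose $m$ and~$d$. Let $n$ and a real number $w$ with $1\leq w\leq n^{0.198}$ be given.
Put $m=\lfloor w^{1/3}\rfloor$ and $t=m^3$, so that $w/8\leq t\leq w$. Let $d$ be the smallest positive integer for which
$q=4^d$ satisfies $m^2q\geq n$. Since $m^2\leq n$, we have $m^2q\leq4n$, and hence
\begin{equation}\label{eq:size}
  tq^3=(m^2q)^3/t\leq512\,n^3/w.
\end{equation}
Furthermore, $q\geq n/w^{2/3}\geq n^{0.868}$, so $q^\kappa\geq n^{0.1982}$, while $2d+1\leq\log_2(8n)$.
Consequently, there is an absolute constant $n_0$ such that
\begin{equation}\label{eq:cond}
  (2d+1)q^{-\kappa}\leq n^{-0.198}\leq1/t\qquad\text{whenever $n\geq n_0$.}
\end{equation}

\begin{theorem}\label{thm:boxes}
  $\chi(n)=\O(n^{2.802})$. Consequently, there is a scheme of the shape~\eqref{eq:onesub} with $\O(n^{2.802})$ multiplications.
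\end{theorem}
\begin{proof}
  Let $n\geq n_0$ and $w=n^{0.198}$. Apply Lemma~\ref{lem:random} with $f_a(l)=f_b(l)=f_c(l)=2^{-l}$. By~\eqref{eq:cond}, we have
  $e_a,e_b,e_c\leq1/t$. So there is a choice of the subsets with $\sum_{\sigma\text{ mixed}}2^{-u_a-u_b-u_c}\leq4$.
  For each copy of $D_{t,q}$, the procedure then outputs $3q^3$ boxes in line~2 and at most $4q^3$ boxes in line~3.
  By observation~(a) and~\eqref{eq:size}, we get $\chi(n)\leq\chi(m^2q)\leq7tq^3=\O(n^3/w)$.
\end{proof}

If we keep the aggregates as summands and omit the boxes~\eqref{eq:three}, we can also control the length of the linear forms.

\begin{theorem}\label{thm:width}
  Let $1\leq w\leq n^{0.198}$. Over any field, every scheme for $T_n$ of width at most $w$ has at least $n^3/w$
  multiplications. Conversely, there is a zero-or-two scheme for $T_n$ of width at most $w$ with $\O(n^3/w)$ multiplications,
  where the implied constant is absolute.
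\end{theorem}
\begin{proof}
  The lower bound is a standard count. The coefficient of $a_{i,j}$ in $T_n$ is the bilinear form $\sum_kb_{j,k}c_{k,i}$, which
  has rank~$n$. So each of the $n^2$ variables $a_{i,j}$ appears in at least $n$ summands, while each summand involves at most $w$ of them.

  For the upper bound, the classical algorithm covers $n<n_0$, so let $n\geq n_0$. Cut every side of every box in
  Lemma~\ref{lem:shape} into as few pieces of size at most $t$ as possible. This partitions $E_\sigma$ into
  $q^3f(u_a)f(u_b)f(u_c)$ boxes, where
  \[
    f(l)=2^{-l}\lceil2^l/t\rceil\leq2^{-l}+1/t.
  \]
  We have $f(0)=1$, and the expected value of $f(u)$ is at most $2/t$ by Lemma~\ref{lem:random} and~\eqref{eq:cond}.
  By the same lemma, some choice of the subsets leads to at most $(8+3\cdot4)q^3=20q^3$ boxes for all the $E_\sigma$ together.
  Inserting them into~\eqref{eq:agg} gives a scheme for $D_{t,q}$ of width at most $t\leq w$ with at most $21q^3$ summands.
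  A wanted term appears in one aggregate and nowhere else. A term of some $E_\sigma$ appears in one aggregate and in one
  subtracted box. No other term appears. By Lemma~\ref{lem:split} and observations (c) and~(a), we get a zero-or-two scheme
  for $T_n$ of width at most $w$ with at most $21tq^3$ summands, and~\eqref{eq:size} completes the proof.
\end{proof}

\section{Lowering the Exponent}\label{sec:boot}

So far, we have subtracted $E_\sigma$ box by box. By Lemma~\ref{lem:shape}, this amounts to applying the classical
algorithm to some smaller matrix products. We may just as well apply any zero-or-two scheme to them.
To see this, insert into~\eqref{eq:agg} for every mixed $\sigma=(s,s',s'')$ a zero-or-two scheme for $E_\sigma$ in the variables
$a^s,b^{s'},c^{s''}$. A term with three equal superscripts appears in none of these schemes, so it has multiplicity~1
if it is wanted and~0 otherwise. A term with mixed superscripts $\sigma$ can appear only in an aggregate or in the scheme
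for~$E_\sigma$. If it belongs to~$E_\sigma$, it appears once in each. If it does not, it appears in no aggregate, and
zero or two times in the scheme for~$E_\sigma$. Together with Lemma~\ref{lem:split} and observation~(c), this shows
\begin{equation}\label{eq:rec}
  \zeta(m^2q)\leq t\Bigl(q^3+\sum_{\sigma\text{ mixed}}\zeta(E_\sigma)\Bigr)\qquad(t=m^3,\ q=4^d)
\end{equation}
for every choice of the subsets. Cheaper corrections allow us to aggregate more products at a time. The gain is
described by the function
\[
  \Phi(\eta)=1-\tfrac13\log_2\Bigl((1+2^{-1/2})(2^{-\eta/2}+2^{-1/2})^2\Bigr).
\]

\begin{lemma}\label{lem:boot}
  Let $0\leq\eta\leq1$ and $0<\tau<\Phi(\eta)$. If $\zeta(n)=\O(n^{3-\eta})$, then $\zeta(n)=\O(n^{3-3\tau/(3+2\tau)})$.
\end{lemma}
\begin{proof}
  Suppose that $\zeta(n)\leq Kn^{3-\eta}$ for all $n\geq1$. A rectangular matrix product whose dimensions $n_1,n_2,n_3$ are powers of two can
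  be cut into square block products of size $\min(n_1,n_2,n_3)$. These live in disjoint boxes, so by observation~(c) it has a
  zero-or-two scheme with at most $Kn_1n_2n_3(n_1^{-\eta}+n_2^{-\eta}+n_3^{-\eta})$ summands.
  By Lemma~\ref{lem:shape} and observations (b) and~(c), it follows that
  \[
    \zeta(E_\sigma)\leq Kq^{3-\eta}\,2^{-u_a-u_b-u_c}\bigl(2^{\eta(u_c+u_a)}+2^{\eta(u_a+u_b)}+2^{\eta(u_b+u_c)}\bigr).
  \]
  Apart from the factor $Kq^{3-\eta}$, each of the three summands on the right has the form $f_a(u_a)f_b(u_b)f_c(u_c)$, where two of the functions are
  $l\mapsto2^{-(1-\eta)l}$ and the third is $l\mapsto2^{-l}$. Put
  \[
    \varphi=\eta+2\kappa(1-\eta)=2-2\log_2(2^{-\eta/2}+2^{-1/2}),
  \]
  and note that $\kappa(1-\eta)\leq\kappa$, since the function $\kappa(\theta)$ is increasing. By Lemma~\ref{lem:random} and the linearity of
  expectation, there is a choice of the subsets with
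  \begin{equation}\label{eq:corr}
    \sum_{\sigma\text{ mixed}}\zeta(E_\sigma)\leq3K(2d+1)^3q^3\bigl(t^3q^{-\varphi-\kappa}+3t^2q^{-\varphi}\bigr).
  \end{equation}
  We have $3\Phi(\eta)=\varphi+\kappa$, and $\varphi\geq2\kappa$ because $2^{-\eta/2}\leq1$. Hence $3\tau<\varphi+\kappa$ and
  $2\tau<\frac23(\varphi+\kappa)\leq\varphi$.

  Now let $m=\lfloor q^{\tau/3}\rfloor$, so that $q^\tau/8\leq t\leq q^\tau$. Since $2d+1=\log_2(2q)$, the right hand side
  of~\eqref{eq:corr} is $\O(q^3)$. For $N=m^2q=\Theta(q^{1+2\tau/3})$, inequality~\eqref{eq:rec} thus gives
  \[
    \zeta(N)=\O(tq^3)=\O(N^3/t)=\O(N^{3-3\tau/(3+2\tau)}).
  \]
  The values of $N$ for consecutive $d$ have bounded ratio, so observation~(a) extends the bound to all sizes.
\end{proof}

\begin{theorem}\label{thm:main}
  $\zeta(n)=\O(n^{2.77})$.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm:strassen} and observation~(a), we have $\zeta(n)=\O(n^{3-\eta})$ for $\eta=0.192$.
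  Apply Lemma~\ref{lem:boot} three times, with the following parameters.
  \[
  \begin{array}{c|c|c|c}
    \eta&\Phi(\eta)&\tau&3\tau/(3+2\tau)\\\hline
    0.192&0.2654\ldots&0.265&0.2252\ldots\\
    0.225&0.2716\ldots&0.271&0.2295\ldots\\
    0.229&0.2724\ldots&0.272&0.2302\ldots
  \end{array}
  \]
  The last entry of each row justifies the value of $\eta$ in the next, and the final entry exceeds~$0.23$.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:boxes} can be read as a statement about communication. In the cyclic equality problem, three
players hold pairs $(i,j)$, $(j',k)$, $(k',i')$ of $L$-bit strings and want to know whether $i=i'$, $j=j'$, and $k=k'$.
\cite{bcz17} show that certifying a positive answer classically takes $3L$ bits, and that quantum protocols
can do better by means of fast matrix multiplication. For a negative answer there are short certificates, but usually many of them.
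Theorem~\ref{thm:boxes} says that $2.802L+\O(1)$ classical bits suffice even if every negative instance must have
exactly one certificate.

The schemes of Theorem~\ref{thm:width} are also simple by the measure of \cite{hks21}, who define the weight of a
scheme as the sum of all multiplicities. Their weight is $\O(n^3w^2)$. For $w=n^{0.198}$, they combine
$\O(n^{2.802})$ multiplications with weight $\O(n^{3.396})$, whereas Strassen's recursion has weight~$n^5$.
We do not expect them to be practical, as our estimates take effect only for enormous~$n$.
Theorem~\ref{thm:strassen} has no such drawback.

We do not know the true growth rates of $\zeta(n)$ and $\chi(n)$. Numerically, further applications of Lemma~\ref{lem:boot}
lead only to an exponent of about $2.769$, so a substantial improvement will need another idea. In the other
direction, we have no superquadratic lower bound for either quantity. It thus remains
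open whether cancellation in pairs affects the exponent of matrix multiplication at all.

\end{document}
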